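\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Universal MMSE Filtering With Minimax Optimal Adaptive Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arbitrary bounded signal is observed in zero-mean noise of variance $\sigma^2$, and must be estimated causally almost as well as by the best linear filter with $d$ coefficients. Garber and Hazan \cite{GH} bounded the adaptive regret for this task by $d^4\log T$ times a polynomial in the signal-to-noise ratio. We prove that:
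\begin{enumerate}
\item
Expected regret $(d+O(1))\sigma^2\ln T$ is attainable on every interval, for bounded or Gaussian noise. The signal amplitude enters only inside the logarithm. A bound of order $d\log T$ also holds with high probability, for all intervals at once.
\item
Under Gaussian noise the minimax regret on the whole signal is $(1+o(1))(d+1)\sigma^2\ln T$. It is attained with $O(d)$ operations per sample, and the lower bound covers all causal estimators.
\end{enumerate}
\end{abstract}

\section{Introduction}
In universal filtering, an unknown sequence with $|x_t|\le B_X$ is corrupted by independent zero-mean noise of known variance $\sigma^2$. Each $x_t$ has to be estimated from the noisy samples received up to time $t$, and the clean values are never revealed. The regret of an estimator on an interval is the amount by which its expected squared error exceeds that of the best order-$d$ linear filter for that interval. The largest regret over the subintervals of $[T]$ is the adaptive regret.

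For noise bounded by $B_N$, Garber and Hazan \cite{GH} obtained adaptive regret
\begin{equation}\label{old}
O\left(\frac{d^3R^2(B_X+B_N)^4}{\sigma^2}\log T\right)
\quad\mbox{and}\quad
O\left(\frac{d^4B_X^4(B_X+B_N)^4}{\sigma^6}\log T\right)
\end{equation}
against filters of norm at most $R$ and against all filters, respectively.\footnote{We read these bounds with $R\ge1$ and $B_X\ge\sigma$, since the gradient estimate in \cite{GH} absorbs the terms that do not involve $R$.} This leaves open the correct dependence on the filter order, the signal and the noise.

Put $\rho=1+B_X^2/\sigma^2$. Under the same assumptions, and against all filters, our main result (Theorem \ref{AdaptiveThr}) replaces (\ref{old}) by
\begin{equation}\label{new}
(d-1)\sigma^2\ln\left(1+\frac{\rho T}{d}\right)+O\left(d\sigma^2+B_N^2\ln(1+\rho T)\right).
\end{equation}
The same holds for Gaussian noise, with $\sigma$ in place of $B_N$. In that case we show that no causal estimator can have regret asymptotically below $(d+1)\sigma^2\ln T$ (Theorem \ref{LowerThr}). So the term $d\sigma^2\ln T$ in (\ref{new}) is optimal, including its constant. For the regret on the whole signal, a linear-time filter meets the constant $d+1$ exactly (Theorem \ref{StaticThr}).

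The coefficients of these filters at time $t$ depend on the current observation, whereas those of \cite{GH} depend only on earlier ones. The gain in $d$ does not come from this freedom. Theorem \ref{PredThr} obtains (\ref{new}) with coefficients fixed in advance and with $B_X+B_N$ in place of $B_N$. We also show that such filters must pay a term of order $B_X^2$.

\subsection{Related Work}
The model is due to Moon and Weissman \cite{MW}. They applied regularized least squares to an unbiased estimate of the loss, and obtained logarithmic regret on the whole signal in time quadratic in $d$. Switching filters were considered by Moon \cite{Moon}. Garber and Hazan \cite{GH} gave a linear-time filter for the whole signal, and the adaptive bounds (\ref{old}). We know of no later improvement of these bounds.

Regret of order $d\log T$ is well known for linear \emph{prediction}, where the target is revealed after each round \cite{Vovk,AW,SKF}. There it is multiplied by the squared amplitude of the target. Bounds of order $\sigma^2d\log T$ are known when the targets follow a linear model \cite{ZZHG}. In filtering the target is hidden and follows no model.

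Several of our tools are borrowed. Normalized least squares residuals and their fast computation are classical in adaptive filtering \cite{SK}, and \cite{CK} uses the fast recursion in online learning. Our first filter multiplies these residuals by a sequential James--Stein factor \cite{JS}. Like \cite{GH}, we take the scheme for starting and discarding experts from Hazan and Seshadhri \cite{HS}. Our weight update is a sequential form of $Q$-aggregation \cite{DRZ,DRXZ}, and Claim \ref{ExpClaim} is a scalar version of an inequality that Bellec \cite{Bellec} uses to aggregate affine estimators offline. Shifting the loss by the learner's own prediction, to gain high-probability bounds, is an idea found in \cite{HZC}. The lower bound adapts the van Trees argument \cite{GL}.

\section{Preliminaries}

\subsection{Online ridge regression}
Let $(Z_t,\tilde y_t)$, $t\ge r$, be any sequence of feature vectors and labels. Online ridge regression with parameter $\lambda>0$ starts from $A_{r-1}=\lambda\Id$, $\theta_{r-1}=0$ and computes
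\begin{align*}
\hat y_t&=\theta_{t-1}^\top Z_t, & \gamma_t&=(1+Z_t^\top A_{t-1}^{-1}Z_t)^{-1},\\
A_t&=A_{t-1}+Z_tZ_t^\top, & \theta_t&=\theta_{t-1}+\gamma_t(\tilde y_t-\hat y_t)A_{t-1}^{-1}Z_t .
\end{align*}
We use two standard identities (see \cite{ZK}):
\begin{equation}\label{ridge}
\sum_{t=r}^s\gamma_t(\tilde y_t-\hat y_t)^2=\min_\theta\Big\{\sum_{t=r}^s(\tilde y_t-\theta^\top Z_t)^2+\lambda\|\theta\|^2\Big\},
\qquad \prod_{t=r}^s\frac1{\gamma_t}=\det\frac{A_s}{\lambda}.
\end{equation}
For the first, the objective before round $t$ equals its minimum plus $(\theta-\theta_{t-1})^\top A_{t-1}(\theta-\theta_{t-1})$, so the next square raises the minimum by $\gamma_t(\tilde y_t-\hat y_t)^2$. The second is the matrix determinant lemma.

\subsection{Problem Setting}
The signal is a fixed sequence with $|x_t|\le B_X$. We observe $y_t=x_t+n_t$, where the $n_t$ are independent with mean zero and known variance $\sigma^2>0$. All three sequences are zero for $t\le0$. Let
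\[
Z_t=(y_{t-1},\dots,y_{t-d+1}),\qquad Y_t=(y_t,Z_t),\qquad l_t(w)=(x_t-w^\top Y_t)^2 .
\]
A causal estimator computes $\hat x_t$ from $y_1,\dots,y_t$. Its regret on $I=[r,s]$ is
\[
\Reg_I=\E\sum_{t\in I}(x_t-\hat x_t)^2-\min_{w\in\R^d}\E\sum_{t\in I}l_t(w).
\]
We describe the noise by known parameters $\Lambda,K\ge1$, through one of the following conditions on every $\xi=n_t/\sigma$.
\begin{itemize}
\item[(M)] $\Var(\alpha\xi+\beta\xi^2)\le\Lambda(\alpha^2+\beta^2)$ for all real $\alpha,\beta$.
\item[(E)] $\E e^{z\xi}\le e^{Kz^2/2}$ for all $z$, and $\E e^{z(\xi^2-1)}\le e^{2Kz^2}$ for $|z|\le1/(4K)$.
\end{itemize}
Condition (M) holds whenever $\E\xi^4\le\Lambda$, because $\E\xi^4$ is the trace of the covariance matrix of $(\xi,\xi^2)$. Noise bounded by $B_N$ satisfies both conditions with $\Lambda=K=B_N^2/\sigma^2$, by Hoeffding's lemma and the inequality $e^z\le1+z+z^2$ for $|z|\le1$. Gaussian noise has $\Lambda=2$ and $K=1$.

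Theorems are stated for general $\sigma$. \emph{In algorithms and proofs we rescale so that $\sigma=1$}, and then $\E y_t^2\le\rho$. Constants in $O(\cdot)$ are absolute from here on. We abbreviate
\[
\Gamma(N)=(d-1)\ln(1+\rho N/d).
\]

\subsection{Using Normalized Residuals}
It is convenient to estimate the noise. An estimate $g$ of $n_t$ gives the estimate $y_t-g$ of $x_t$, with loss $(n_t-g)^2$. Call a quantity \emph{predictable} if, for the given signal, it is a function of $y_1,\dots,y_{t-1}$. Write $\E_t$ for expectation given these observations. We say that $g$ has \emph{slope} $b$ if $g=\mu+bn_t$ with $\mu,b$ predictable. In that case
\begin{equation}\label{unbiased}
\E_t(n_t-g)^2=1-2b+\E_t\,g^2,
\end{equation}
which is the unbiased loss estimate of \cite{MW}. A filter $w=(1-a,v)$, with $a\in\R$ and $v\in\R^{d-1}$, corresponds to the noise estimate
\[
g^w_t=y_t-w^\top Y_t=ay_t-v^\top Z_t,
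\]
of slope $a$. For $a\neq0$ this is $a$ times the error of a linear predictor of $y_t$. We will learn the predictor and the gain $a$ separately.

For $k\in\{0,1\}$, the routine $\mathrm{RES}(r,k)$ runs online ridge regression from time $r$ with $\lambda=d$ and features $Z_t$. It outputs
\[
c_t=\frac{\sqrt{\gamma_t}}{1+k-k\sqrt{\gamma_t}}\in(0,1],\qquad \eps_t=c_t(y_t-\hat y_t),
\]
and uses the label $\tilde y_t=y_t+k\eps_t$. The residual $\eps_t$ has slope $c_t$. The case $k=1$ is needed only for the high-probability bound. If $d=1$, then $c_t=1$ and $\eps_t=y_t$.

\begin{lemma}\label{PathLemma}
For every $I=[r,s]$ and $w=(1-a,v)$, the outputs of $\mathrm{RES}(r,k)$ satisfy
\begin{align}
\sum_{t\in I}(a\eps_t)^2&\le\sum_{t\in I}(g^w_t)^2-\frac k2\sum_{t\in I}(a\eps_t-g_t^w)^2+d\|v\|^2,\label{energy}\\
2\sum_{t\in I}(1-c_t)&\le(1+k)\sum_{i=1}^{d-1}\ln\Big(1+\frac1d\sum_{t\in I}y_{t-i}^2\Big).\label{slope}
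\end{align}
In particular, taking $w=0$ gives $\sum_{t\in I}\eps_t^2\le\sum_{t\in I}y_t^2$.
\end{lemma}

\begin{proof}
The choice of $c_t$ gives $\sqrt{\gamma_t}(\tilde y_t-\hat y_t)=(1+k)\eps_t$. For $a\ne0$, substitute $\theta=v/a$ in (\ref{ridge}) and multiply by $a^2$:
\[
(1+k)^2\sum_{t\in I}(a\eps_t)^2\le\sum_{t\in I}(g_t^w+ka\eps_t)^2+d\|v\|^2 .
\]
Now use $(g+kf)^2=(1+k)(g^2+kf^2)-k(g-f)^2$, rearrange and divide by $1+k$. This proves (\ref{energy}), and the case $a=0$ follows by continuity.

Next, $2(1-c_t)\le2(1+k)(1-\sqrt{\gamma_t})\le(1+k)\ln(1/\gamma_t)$. Sum using (\ref{ridge}), and bound the determinant by the product of its diagonal entries.
\end{proof}

\section{A Simple Shrinkage Filter}
Our first filter subtracts a multiple of the normalized residual from the observation.

\begin{algorithm}[H]
\caption{ShrinkageFilter}
\label{Static}
\begin{algorithmic}[1]
\STATE Input: $\Lambda\ge1$.
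\STATE Let $C_0=0$, $S_0=12\Lambda$.
\FOR{$t=1,2,\dots$}
\STATE Observe $y_t$ and obtain $c_t,\eps_t$ from $\mathrm{RES}(1,0)$.
\STATE $C_t\leftarrow C_{t-1}+c_t$, \ $S_t\leftarrow S_{t-1}+\eps_t^2$.
\STATE Output $\hat x_t=y_t-(C_t/S_t)\eps_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{StaticThr}
Algorithm \ref{Static} can be run with $O(d)$ real arithmetic operations and one square root per sample. Under (M), for every $T$,
\[
\Reg_{[1,T]}\le\sigma^2\big(\Gamma(T)+\Lambda\ln(1+\rho T)+2d+24\Lambda\big).
\]
\end{theorem}

\begin{corr}\label{StaticCor}
For Gaussian noise, Algorithm \ref{Static} satisfies
\[
\Reg_{[1,T]}\le(d+1)\sigma^2\ln(1+\rho T)+(2d+48)\sigma^2 .
\]
\end{corr}

By (\ref{unbiased}), the loss of an estimate consists of an energy term and a slope term. Only the energy scales with the signal. Lemma \ref{PathLemma} says that normalized residuals have no excess energy beyond the regularizer. The cost of learning is thus paid in slope, which is charged at the noise level. The following lemma makes this precise, and is used for all our upper bounds in expectation.

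\begin{lemma}\label{KeyLemma}
For every $I=[r,s]$ there is a nonrandom $a\in[0,1]$ such that the residuals of $\mathrm{RES}(r,0)$ satisfy
\[
\E\sum_{t\in I}(n_t-a\eps_t)^2\le\min_{w\in\R^d}\E\sum_{t\in I}l_t(w)+\Gamma(|I|)+2d .
\]
If $|I|\ge2d$, the minimizing filter belongs to $\mathcal W=\{(1-a,v):0\le a\le1,\ \|v\|\le1\}$.
\end{lemma}

\begin{proof}
Let $N=|I|$. If $N<2d$, take $a=0$, for which the left side is $N$.

Otherwise let $w=(1-a,v)$ be a minimizer. By (\ref{unbiased}) its expected loss is $N-2aN+Q$, where $Q=\E\sum_{t\in I}(g_t^w)^2$ is a quadratic form in $(a,v)$. Optimality under rescaling of $(a,v)$ gives $Q=aN$. Independence of the noise gives
\[
Q\ge\sum_{t\in I}\Var(g_t^w)\ge Na^2+(N-d)\|v\|^2 .
\]
Hence $a^2+\|v\|^2/2\le a$, so $a\in[0,1]$ and $\|v\|^2\le1/2$. By (\ref{unbiased}),
\[
\E\sum_{t\in I}\big[(n_t-a\eps_t)^2-l_t(w)\big]=\E\sum_{t\in I}\big[(a\eps_t)^2-(g_t^w)^2\big]+2a\,\E\sum_{t\in I}(1-c_t).
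\]
The first term is at most $d\|v\|^2$ by (\ref{energy}). The second is at most $\Gamma(N)$ by (\ref{slope}) and Jensen's inequality.
\end{proof}

It remains to compete with the single number $a$ and to implement RES in linear time. Both are done in Appendix \ref{AppStatic}.

\section{An Adaptive Algorithm}
To compete on every interval we start a copy of RES in each round. An expert is a pair $i=(j,a)$ of a starting time and a gain $a\in[0,1]$. Weights are probability densities on these pairs, and $\int$ denotes summation over $j$ together with integration over $a$.

\begin{algorithm}[H]
\caption{AdaptiveShrinkageFilter}
\label{Adaptive}
\begin{algorithmic}[1]
\STATE Input: $k\in\{0,1\}$, $\eta>0$.
\FOR{$t=1,2,\dots$}
\STATE Observe $y_t$ and obtain $c_t^{(j)},\eps_t^{(j)}$ from $\mathrm{RES}(j,k)$ for all $j\le t$.
\STATE $g_t(j,a)\leftarrow a\eps_t^{(j)}$, \ $b_t(j,a)\leftarrow ac_t^{(j)}$.
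\STATE $p_t(t,a)\leftarrow1/t$, and $p_t(j,a)\leftarrow(1-1/t)\,q_{t-1}(j,a)$ for $j<t$.
\STATE Find the number $\hat n_t$ and the density $q_t$ such that
\[
\hat n_t=\int g_tq_t,\qquad q_t\propto p_te^{-\eta h_t},\qquad h_t=\tfrac12g_t^2+\hat n_tg_t-2b_t .
\]
\STATE Output $\hat x_t=y_t-\hat n_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As a function of the trial value of $\hat n_t$, the mean $\int g_tq_t$ is bounded and has derivative $-\eta\Var_{q_t}(g_t)\le0$. So the equation in line 6 has exactly one solution.

\begin{theorem}\label{AdaptiveThr}
Assume (E) and run Algorithm \ref{Adaptive} with $\eta=1/(50K)$.
\begin{enumerate}
\item[(a)] If $k=0$, then for every interval $I=[r,s]$,
\[
\Reg_I\le\sigma^2\big(\Gamma(|I|)+2d+250K\ln(1+\rho s)\big).
\]
\item[(b)] If $k=1$, then for every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{I=[r,s]\subseteq[T]}\ \max_{w\in\mathcal W}\ \sum_{t\in I}\big[(x_t-\hat x_t)^2-l_t(w)\big]=O\left(Kd\sigma^2\ln\frac{2d\rho T}{\delta}\right).
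\]
\end{enumerate}
\end{theorem}

\begin{corr}
For noise bounded by $B_N$, Algorithm \ref{Adaptive} with $k=0$ and $\eta=\sigma^2/(50B_N^2)$ satisfies, on every interval $I\subseteq[T]$,
\[
\Reg_I\le(d-1)\sigma^2\ln(1+\rho|I|/d)+2d\sigma^2+250B_N^2\ln(1+\rho T).
\]
\end{corr}

The experts' estimates can be as large as the signal. Averaging them with the \emph{updated} weights $q_t$ is what allows a learning rate that depends on the noise alone.

Suppose now that the filter must be chosen before $y_t$ arrives. Let the noise be bounded, put $B=(B_X+B_N)/\sigma$, and make two changes to the algorithm. In line 4, replace each residual by $c_t(y_t-\bar y_t)$, where $\bar y_t$ is that routine's $\hat y_t$ clipped to $[-B,B]$. In line 6, set $\hat n_t=\int g_tp_t$, keeping the formulas for $h_t$ and $q_t$.

\begin{theorem}\label{PredThr}
With these changes, $k=0$ and $\eta=1/(300B^2)$, the output is $\hat x_t=w_t^\top Y_t$ with $w_t$ computed from $y_1,\dots,y_{t-1}$. For every $I=[r,s]$,
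\[
\Reg_I\le\sigma^2\big(\Gamma(|I|)+2d\big)+1500(B_X+B_N)^2\ln(1+\rho s).
\]
Conversely, every estimator of this form has $\Reg_I\ge\min\{\sigma^2T/4,\ B_X^2/4-\sigma^2\}$ for some signal and some interval $I\subseteq[T]$.
\end{theorem}

Both theorems are proved in Appendix \ref{AppAdaptive}.

Each $q_t(j,\cdot)$ is the exponential of a quadratic on $[0,1]$. It is stored as three numbers, and its mass and mean are expressed through the error function. A round therefore costs $O(d)$ operations per routine, plus the solution of one monotone scalar equation, which we take to be exact. As in \cite{GH}, the number of routines grows linearly with time. Appendix \ref{AppAdaptive} shows that $1+\log_2t$ routines suffice, at the price of a factor $1+\log_2|I|$ in the bounds on $\Reg_I$.

\section{A Matching Lower Bound}

\begin{theorem}\label{LowerThr}
Let $B_X>0$ and let the noise be Gaussian. There is $T_0$, depending only on $B_X/\sigma$, such that for all $T\ge T_0$, all $d\ge1$ and every causal estimator, some signal bounded by $B_X$ has
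\[
\Reg_{[1,T]}\ge(d+1)\sigma^2\big(\ln T-6\ln d-5\ln\ln T-O(1)\big).
\]
The same holds for a noise law that is bounded by $O(\sigma\sqrt{\ln T})$ and satisfies (M) and (E) with $\Lambda=2$, $K=1$.
\end{theorem}

Together with Corollary \ref{StaticCor} and Theorem \ref{AdaptiveThr}(a), this gives the minimax rates.

\begin{corr}
Fix $B_X/\sigma>0$, let the noise be Gaussian and let $T\to\infty$.
\begin{enumerate}
\item If $d=T^{o(1)}$, the minimax regret on $[1,T]$ is $(1+o(1))(d+1)\sigma^2\ln T$.
\item If $d\le T^{1/7}$, the minimax adaptive regret is $\Theta(d\sigma^2\ln T)$. If $d\to\infty$ and $d=T^{o(1)}$, it is $(1+o(1))\,d\sigma^2\ln T$.
\end{enumerate}
\end{corr}

The proof, in Appendix \ref{AppLower}, draws a weak random signal for which the observations are exactly autoregressive. The best causal estimator given the parameters is then a linear filter of order $d$. Each of the $d-1$ autoregression coefficients costs $\sigma^2\ln T$ to learn, and the gain costs $2\sigma^2\ln T$.

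We do not determine the exact constant of the adaptive regret for fixed $d$, and we do not claim optimality for each individual non-Gaussian noise law.

\appendix

\section{Proof of Theorem \ref{StaticThr}}\label{AppStatic}
Let $a_t=C_t/S_t$ and $\Phi_t=C_t^2/S_t$, and define
\[
W_t=(n_t-a_t\eps_t)^2-n_t^2+\Phi_t-\Phi_{t-1}.
\]

\begin{claim}\label{GainClaim}
$\displaystyle \E_tW_t\le\Lambda\Big(1+\frac{135\Lambda}{S_{t-1}}\Big)\E_t\frac{\eps_t^2}{S_t}$.
\end{claim}

\begin{proof}
Write $S=S_{t-1}$ and drop the index $t$ from $C_t,c_t,\eps_t,n_t$. Then $\eps=\mu+cn$, and $S,C,c,\mu$ are predictable. Put $m=\E_t\eps^2=\mu^2+c^2$ and $\psi(z)=Cz^2/(S+z^2)$. Writing $\psi=\psi(\eps)$, we have $a_t\eps^2=\psi$ and $a_tS=C-\psi$. Hence
\begin{align*}
SW_t&=(C-\psi)(\psi-2n\eps)+C(C-\psi)-(C-c)^2\\
&=2n\eps\psi-\psi^2-c^2-2C(n\eps-c).
\end{align*}
The last term has conditional mean zero. We bound the rest in two ways. First, $2n\eps\psi-\psi^2\le(n\eps)^2$, so (M) gives
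\[
S\,\E_tW_t\le\Var_t(\mu n+cn^2)\le\Lambda m.
\]
Second, the function $f(z)=z\psi(z)$ satisfies $0\le f'(z)\le3\psi(z)$, and $\psi(z)$ increases with $|z|$. Let $n'$ be an independent copy of $n$, and let $\eps'=\mu+cn'$. Since $0<c\le1$,
\begin{align*}
2\E_t[nf(\eps)]&=\E_t\big[(n-n')(f(\eps)-f(\eps'))\big]\\
&\le3\E_t\big[(n-n')^2(\psi(\eps)+\psi(\eps'))\big]=6\E_t[(n^2+1)\psi].
\end{align*}
Therefore
\[
S\,\E_tW_t\le\E_t[6(n^2+1)\psi-\psi^2]\le9\E(n^2+1)^2\le9(\Lambda+4)\le45\Lambda .
\]
Together, the two bounds give $\E_tW_t\le\Lambda m'/S$, where $m'=\min\{m,45\}$.

By (M) again, $\E_t\eps^4\le m^2+\Lambda(4\mu^2c^2+c^4)\le3\Lambda m^2$. The Cauchy--Schwarz inequality now gives
\[
\E_t\frac{\eps^2}{S+\eps^2}\ge\frac{m^2}{\E_t[\eps^2(S+\eps^2)]}\ge\frac{m}{S+3\Lambda m}\ge\frac{m'}{S+135\Lambda},
\]
and the claim follows.
\end{proof}

The next claim is the Chandrasekhar recursion of fast least squares \cite{SK,CK}. We include a proof because our routines start with a nonzero window.

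\begin{claim}\label{FastClaim}
$\mathrm{RES}(r,k)$ needs $O(d)$ arithmetic operations and one square root per round.
\end{claim}

\begin{proof}
Assume $d\ge2$. It suffices to maintain the vector $A_{t-1}^{-1}Z_t$. For $t\ge r$ define the $d\times d$ matrices $U_t=\diag(A_t^{-1},0)$ and $U_t'=\diag(0,A_{t-1}^{-1})$. Since $Y_t=(Z_{t+1},y_{t-d+1})=(y_t,Z_t)$,
\[
U_tY_t=(A_t^{-1}Z_{t+1},0),\qquad U_t'Y_t=(0,A_{t-1}^{-1}Z_t).
\]
So the next vector is obtained from the current one by computing $(U_t-U_t')Y_t$.

Let $\kappa=U_tY_t/(1+Y_t^\top U_tY_t)$, and define $\kappa'$ in the same way from $U_t'$. The Sherman--Morrison formula gives $U_{t+1}=(\Id-\kappa Y_t^\top)U_t$ and $U'_{t+1}=U_t'(\Id-Y_t\kappa'^\top)$. Also $U_{t+1}Y_t=\kappa$ and $U'_{t+1}Y_t=\kappa'$. It follows that
\[
U_{t+1}-U_{t+1}'=(\Id-\kappa Y_t^\top)(U_t-U_t')(\Id-Y_t\kappa'^\top).
\]
The initial difference $U_r-U_r'$ is $(\e_1\e_1^\top-\e_d\e_d^\top)/d$ minus an explicit matrix of rank at most one, where the $\e_i$ are the unit vectors. We can thus store the difference as a product of a $d\times3$ and a $3\times d$ matrix, and update both factors in $O(d)$ operations.
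\end{proof}

\begin{proof}[Proof of Theorem \ref{StaticThr}]
The running time is given by Claim \ref{FastClaim}. For the regret, telescoping gives
\[
\sum_{t=1}^T\frac{\eps_t^2}{S_t}\le\ln\frac{S_T}{S_0},\qquad \sum_{t=1}^T\frac{\eps_t^2}{S_tS_{t-1}}\le\frac1{S_0}.
\]
By Lemma \ref{PathLemma}, $\E S_T\le S_0+\rho T$. Claim \ref{GainClaim} and Jensen's inequality then yield $\E\sum_tW_t\le\Lambda\ln(1+\rho T)+12\Lambda$. For each fixed $a\in[0,1]$,
\[
-\Phi_T\le a^2S_T-2aC_T\le12\Lambda+\sum_{t=1}^T(a^2\eps_t^2-2ac_t).
\]
Using $\Phi_0=0$ and (\ref{unbiased}), we obtain
\begin{align*}
\E\sum_{t=1}^T(x_t-\hat x_t)^2&=T+\E\sum_{t=1}^TW_t-\E\Phi_T\\
&\le\E\sum_{t=1}^T(n_t-a\eps_t)^2+\Lambda\ln(1+\rho T)+24\Lambda .
\end{align*}
Lemma \ref{KeyLemma} completes the proof.
\end{proof}

\section{Proof of Theorems \ref{AdaptiveThr}, \ref{PredThr}}\label{AppAdaptive}

\begin{claim}\label{ExpClaim}
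Let $\Delta=\mu+\beta n_t$ with $\mu,\beta$ predictable and $|\beta|\le1$, and let
\[
X=2\beta-2n_t\Delta-\Delta^2/2 .
\]
Then $\E_tX=-\frac12\E_t\Delta^2$. Under (E), $\E_te^{\eta X}\le1$ for $\eta=1/(50K)$.
\end{claim}

\begin{proof}
Expanding,
\[
X=-\tfrac12(\mu^2+\beta^2)-(2+\beta)\mu n_t-(2+\beta/2)\beta(n_t^2-1),
\]
which gives the mean. Since $5\eta\le1/(4K)$, the Cauchy--Schwarz inequality and (E) give
\[
\ln\E_te^{\eta X}\le-\tfrac\eta2(\mu^2+\beta^2)+9K\eta^2\mu^2+25K\eta^2\beta^2\le0.\qedhere
\]
\end{proof}

Fix $I=[r,s]$ and a nonrandom $a\in[0,1]$. Let $i^*=(r,a)$, and write $\eps_t,c_t$ for the outputs of the routine started at $r$. For $t\in I$ put
\[
D_t=(n_t-\hat n_t)^2-(n_t-g_t(i^*))^2,\qquad M_t=\frac{p_t(i^*)}{q_t(i^*)}\,e^{\eta D_t}.
\]

\begin{claim}\label{StepClaim}
Under the assumptions of Theorem \ref{AdaptiveThr}, $\E_tM_t\le1$.
\end{claim}

\begin{proof}
We drop the index $t$. The difference $\Delta(i)=g(i)-g(i^*)$ has slope $\beta(i)=b(i)-b(i^*)\in[-1,1]$. Let $X(i)$ be the corresponding variable of Claim \ref{ExpClaim}, and let $G=\hat n+g(i^*)-2n$. Then $D=(\hat n-g(i^*))G$, and
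\[
h(i)-h(i^*)+X(i)=\Delta(i)G=D+(g(i)-\hat n)G .
\]
Since $p/q$ is proportional to $e^{\eta h}$, this says that
\begin{equation}\label{identity}
p(i)\,e^{\eta X(i)}=M\,q(i)\,e^{\eta(g(i)-\hat n)G}.
\end{equation}
Integrate over $i$. Because $\hat n=\int gq$, Jensen's inequality gives $M\le\int pe^{\eta X}$. The density $p$ is predictable, so Claim \ref{ExpClaim} applies under the integral.
\end{proof}

\begin{claim}\label{SumClaim}
Let $V_s=\sum_{t\le s}y_t^2$ and $\eta\le1/2$. Then
\[
\eta\sum_{t\in I}D_t\le\ln\prod_{t\in I}M_t+1+\ln\big(s^2(1+V_s)\big).
\]
\end{claim}

\begin{proof}
We have $p_r(i^*)=1/r$, and $p_t(i^*)=\frac{t-1}tq_{t-1}(i^*)$ for $t>r$. Therefore
\[
\prod_{t\in I}M_t=\frac{\exp(\eta\sum_{t\in I}D_t)}{s\,q_s(i^*)},
\]
and it remains to bound the density $q_s(i^*)$. Up to an additive constant, $\ln q_s(r,\alpha)$ equals
\[
-\eta\sum_{t\in I}\big(\tfrac12\alpha^2\eps_t^2+\alpha\hat n_t\eps_t-2\alpha c_t\big).
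\]
By Lemma \ref{PathLemma}, all residuals of all routines up to time $s$ are at most $\sqrt{V_s}$ in absolute value. So is each $\hat n_t$. Thus $\ln q_s(r,\cdot)$ is Lipschitz on $[0,1]$ with constant $L=s(1+V_s)\ge1$. On a subinterval of length $1/L$ containing $a$, the density is at least $q_s(i^*)/e$. Its total mass is at most one, so $q_s(i^*)\le eL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{AdaptiveThr}]
(a) Claim \ref{StepClaim} gives $\E\prod_{t\in I}M_t\le1$, and $\E V_s\le\rho s$. By Claim \ref{SumClaim} and Jensen's inequality,
\begin{equation}\label{meta}
\E\sum_{t\in I}D_t\le\frac{1+3\ln(1+\rho s)}{\eta}\le\frac5\eta\ln(1+\rho s).
\end{equation}
Choose $a$ as in Lemma \ref{KeyLemma} and add the two bounds.

(b) Fix $I$ and $w=(1-a,v)\in\mathcal W$. The difference $\Delta_t=a\eps_t-g_t^w$ has slope $a(c_t-1)\in[-1,0]$. Let $X_t$ be its variable from Claim \ref{ExpClaim}. Lemma \ref{PathLemma} with $k=1$ gives
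\begin{align}
\sum_{t\in I}\big[(n_t-a\eps_t)^2-l_t(w)\big]&\le d+\sum_{t\in I}\big(-2n_t\Delta_t-\tfrac12\Delta_t^2\big)\nonumber\\
&\le d+\sum_{t\in I}X_t+2d\ln(1+V_T).\label{hp}
\end{align}
By Markov's inequality, $V_T\le2\rho T/\delta$ with probability at least $1-\delta/2$. On this event, the gradient of $\sum_{t\in I}l_t$ on the convex set $\mathcal W$ has norm at most
\[
2\sum_{t\le T}\big(B_X+\sqrt2\|Y_t\|\big)\|Y_t\|\le\rho T+4dV_T\le L_0:=9d\rho T/\delta .
\]
Fix a $(1/L_0)$-net $\mathcal N\subset\mathcal W$ with $\ln|\mathcal N|=O(d\ln L_0)$. For each $I$ and each $w\in\mathcal N$, the variables $\prod_{t\in I}M_t$ and $\exp(\eta\sum_{t\in I}X_t)$ have mean at most one. With probability at least $1-\delta/2$, all of them are at most $4T^2|\mathcal N|/\delta$.

On the intersection of the two events, Claim \ref{SumClaim} and (\ref{hp}) bound the excess loss by $O(Kd\ln L_0)$, for all $I$ and all $w\in\mathcal N$. Passing from $\mathcal N$ to $\mathcal W$ adds at most one.
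\end{proof}

\begin{proof}[Proof of Theorem \ref{PredThr}]
Clipping multiplies $\hat y_t=\theta_{t-1}^\top Z_t$ by a factor known before time $t$. The quantities $c_t$ and $p_t$ are also known then, so the output has the stated form. Since $|y_t|\le B$, clipping does not increase the absolute value of a residual, and it preserves the slope. Hence Lemma \ref{KeyLemma} and Claim \ref{SumClaim} hold for the clipped residuals. To obtain (\ref{meta}), and with it the upper bound, we only need to prove $\E_tM_t\le1$ again.

Identity (\ref{identity}) holds for any value of $\hat n$. It gives
\[
M=\int pe^{\eta X'},\qquad X'(i)=X(i)-(g(i)-\hat n)G.
\]
Condition on the past, and let $\bar\E$ average over $n_t$ and an independent $i\sim p$. As $\hat n=\int gp$, we have
\[
\bar\E X'=-\tfrac12\bar\E\Delta^2,\qquad \bar\E(g-\hat n)^2\le\bar\E\Delta^2 .
\]
Also $\bar\E\beta^2\le\bar\E\Delta^2$. From $|g|\le2B$, $|n|\le B$ and $B\ge1$ we get
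\[
|X'|\le2|\beta|+4B|\Delta|+6B|g-\hat n|\le42B^2 .
\]
Minkowski's inequality then gives $\bar\E X'^2\le144B^2\,\bar\E\Delta^2$. Since $|\eta X'|\le1$,
\[
\E_tM\le1+\big(-\eta/2+144B^2\eta^2\big)\bar\E\Delta^2\le1 .
\]

For the converse, run the estimator on the zero signal, where the best filter has no loss. If $\E\, w_t(1)^2\ge1/4$ for all $t\le T$, the regret is at least $T/4$. Otherwise $\E(1-w_t(1))^2\ge1/4$ for some $t$. Change $x_t$ alone to $\pm B_X$, which does not affect $w_t$. For one of the two signs the expected loss at time $t$ is at least $B_X^2/4$, while the filter $\e_1$ has expected loss $1$. Take $I=[t,t]$.
\end{proof}

\paragraph{Using fewer routines.}
Keep routine $j$ for only $2^\nu$ rounds, where $2^\nu$ is the largest power of two dividing $j$. Give the weight of discarded routines to the new one, uniformly in $a$. At most one routine is alive for each $\nu$, so at most $1+\log_2t$ are alive at time $t$.

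On an initial segment of a routine's life the proofs above still apply, since the only change is that $p_r(i^*)\ge1/r$. Split an arbitrary interval $I$ greedily into such segments. Successive lifetimes at least double, so there are at most $1+\log_2|I|$ segments. The regret on $I$ is at most the sum of their regrets.

\section{Proof of Theorem \ref{LowerThr}}\label{AppLower}
We may assume $|\hat x_t|\le B_X$, since clipping cannot increase the loss on an admissible signal. Put $\hat n_t=y_t-\hat x_t$. Let $\omega=(d\ln T)^{-2}$ and $h=\omega/d$, with $T_0$ large enough that $\omega\le1/14$.

Draw $u\in\R^d$ so that the coordinates of $u-(1-4\omega)\e_1$ are independent, each with density $h^{-1}\cos^2(\pi z/2h)$ on $(-h,h)$. Write $a=u_1$. Then
\[
1-5\omega\le a\le1-3\omega,\qquad \sum_{i\ge2}|u_i|\le\omega .
\]
Let $P$ be the lower triangular $T\times T$ matrix with $(Py)_t=u^\top Y_t$, and let $\Sigma=a(P^\top P)^{-1}$. In operator norm, $\|P-a\Id\|\le\omega$. Moreover $(a+\omega)^2/a\le1$ and $(a-\omega)^2/a\ge1-7\omega$. Hence
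\[
\Id\preceq\Sigma\preceq(1+14\omega)\Id .
\]
Given $u$, draw the whole signal $x\sim N(0,\Sigma-\Id)$, independently of the noise. This signal is unbounded, which we correct at the end.

Given $u$, we have $y\sim N(0,\Sigma)$. So $u^\top Y_t$ has law $N(0,a)$ and is independent of $y_1,\dots,y_{t-1}$. The noise $n_t$ is also independent of these observations, and its covariance with $u^\top Y_t$ is $a$. By joint normality,
\[
\E[n_t\mid u,y_1,\dots,y_t]=u^\top Y_t .
\]
Consequently, with expectations over $u$, $x$ and the noise,
\begin{equation}\label{bayes}
\E(x_t-\hat x_t)^2-\E\,l_t(\e_1-u)=\E(\hat n_t-u^\top Y_t)^2 .
\end{equation}

\begin{claim}\label{TreesClaim}
For $t_0:=d^6\ln^5T\le t\le T$,
\[
\E(\hat n_t-u^\top Y_t)^2\ge\frac{d+1}t-O\Big(\frac{d}{t\ln T}\Big).
\]
\end{claim}

\begin{proof}
The joint density $f$ of $(u,y_1,\dots,y_t)$ is the prior density times
\[
\prod_{j\le t}\sqrt{a/2\pi}\,\exp\big(-(u^\top Y_j)^2/2a\big).
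\]
Its negative logarithm has Hessian $J=J_0+J_1$ in $u$. The prior part $J_0$ is diagonal, with nonnegative entries of mean $\pi^2/h^2$. The other part is
\[
J_1=\frac{t}{2a^2}\e_1\e_1^\top+\frac1a\sum_{j\le t}\tilde Y_j\tilde Y_j^\top,\qquad \tilde Y_j=Y_j-\frac{u^\top Y_j}{a}\e_1 .
\]
Let $F=\diag(2,1,\dots,1)$, $H=FY_t/t$ and $\zeta=H^\top\nabla_u\ln f$. For fixed observations, $H$ and $\hat n_t$ do not depend on $u$. Both $f$ and $\nabla_uf$ vanish on the boundary of the prior's support. Integration by parts in $u$ therefore gives
\[
\E[(\hat n_t-u^\top Y_t)\zeta]=\E[H^\top Y_t],\qquad\E\zeta^2=\E[H^\top JH].
\]
Using $z^2\ge2z\zeta-\zeta^2$, we obtain
\begin{equation}\label{trees}
\E(\hat n_t-u^\top Y_t)^2\ge\frac{\E[Y_t^\top FY_t]}t-\E[H^\top J_0H]-\E[H^\top(J_1-tF^{-1})H].
\end{equation}
The first term is at least $(d+1)/t$, because $t\ge d$ and $\Sigma\succeq\Id$.

The following moment bounds hold conditionally on $u$, uniformly in $u$. Each coordinate of $H$ has $L^4$ norm $O(1/t)$. After averaging over $u$, the second term of (\ref{trees}) is therefore $O(dh^{-2}t^{-2})$.

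For the third term, let $N_j=(0,n_{j-1},\dots,n_{j-d+1})$. Every signal value has $L^4$ norm $O(\sqrt\omega)$. The first coordinate of $\tilde Y_j$ is $-a^{-1}\sum_{i\ge2}u_iy_{j-i+1}$, which has $L^4$ norm $O(\omega)$. So each coordinate of $\tilde Y_j-N_j$ has $L^4$ norm $O(\sqrt\omega)$. Each entry of
\[
\sum_{j\le t}N_jN_j^\top-t\diag(0,1,\dots,1)
\]
has mean $O(d)$ and variance $O(t)$, as its summands are uncorrelated. Since $a=1-O(\omega)$, each entry of $J_1-tF^{-1}$ has $L^2$ norm $O(\sqrt\omega\,t+\sqrt t+d)$.

Apply H\"older's inequality to each of the $d^2$ entries. The last two terms of (\ref{trees}) are together at most
\[
O\Big(\frac{d^2}{t^2}\big(\sqrt\omega\,t+\sqrt t+d\omega^{-2}\big)\Big)
\]
in absolute value. For $t\ge t_0=d\omega^{-5/2}$ this is $O(d^2\sqrt\omega/t)=O(d/(t\ln T))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LowerThr}]
Let $\Reg(x)$ be the regret on $[1,T]$ for the fixed signal $x$. The best filter for $x$ is at least as good as $\e_1-u$, so $\E\Reg(x)$ is at least the sum of (\ref{bayes}) over $t\le T$. All terms of this sum are nonnegative. By Claim \ref{TreesClaim},
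\[
\E\Reg(x)\ge(d+1)\ln(T/t_0)-O(d),
\]
which holds trivially if $t_0>T$.

Let $\mathcal B$ be the event that $\max_t|x_t|>B_X$. Given $u$, each $x_t$ is a centered Gaussian of variance at most $14/\ln^2T$. Thus
\[
\Pr(\mathcal B)\le2T\exp(-B_X^2\ln^2T/28).
\]
On $\mathcal B$ we have $\Reg(x)\le4T\|x\|^2$, and this bound has $L^2$ norm $O(T^2)$. By Cauchy--Schwarz, $\E[\Reg(x)1_{\mathcal B}]\le1$ for $T\ge T_0$. The supremum of $\Reg$ over admissible signals is nonnegative, because $\Reg(0)\ge0$. It is therefore at least $\E[\Reg(x)1_{\mathcal B^c}]\ge\E\Reg(x)-1$. This proves the Gaussian case.

For bounded noise, let $\tau=\sqrt{6\ln T}$. Whenever $|n_t|>\tau$, replace $n_t$ by
\[
\mathrm{sign}(n_t)\,\big(\E[n_t^2\mid|n_t|>\tau]\big)^{1/2}.
\]
The new noise is symmetric and bounded by $O(\tau)$, and its square is a conditional expectation of $n_t^2$. So it has variance one. It inherits (M) and (E) with $\Lambda=2$, $K=1$, by symmetry and Jensen's inequality for the functions $v^2$, $e^{zv}$ and $\cosh(z\sqrt v)$, which are convex in $v\ge0$.

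The expected loss of each fixed filter is unchanged, since it depends only on the first two moments of the noise. The two noise sequences differ with probability at most $2T^{-2}$, and the estimator's total loss is at most $4B_X^2T$. The regret thus changes by at most $8B_X^2/T$, which is at most one for $T\ge T_0$.
\end{proof}

\end{document}
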